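# Instance-Wise Tight Finite-Time Analysis of Neural Adaptive Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive temporal difference (TD) learning with a deep ReLU network has an improved convergence guarantee when its accumulated squared semi-gradients grow like $k^\alpha$ with $\alpha<1$. This hypothesis concerns the output of the algorithm, and we ask which problems satisfy it. For every finite mixing Markov decision process and every sufficiently wide network, we prove that the accumulated sum equals the value of an explicit regression problem: fit the random return, with a penalty on the fourth power of the distance from initialization. A second formula gives the stepsize-weighted value error. Both formulas are matching upper and lower bounds on each instance, up to powers of logarithms and of the mixing time. They show that sustained fast decay requires a deterministic return. In that case constant-stepsize TD is at least as fast as adaptive TD. Every exponent $\alpha\in(0,1)$ occurs for a discretized doubling map, where adaptive TD is polynomially slower.

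## 1 Introduction

Temporal difference (TD) learning estimates the value of a policy from a single trajectory. In large state spaces the estimate is usually a neural network. Given a stochastic semi-gradient $\mathbf g^k$ and a constraint set $\mathbf V$, vanilla TD performs

$$\boldsymbol\theta^{k+1}=\mathbf{Proj}_{\mathbf V}(\boldsymbol\theta^k-\eta\mathbf g^k).\tag{1}$$

Sun, Li and Wang [1] study wide deep ReLU networks trained by the adaptive scheme

$$\begin{cases}\mathbf m^k=\beta\mathbf m^{k-1}+(1-\beta)\mathbf g^k,\\ v^k=v^{k-1}+\|\mathbf g^k\|^2,\\ \boldsymbol\theta^{k+1}=\mathbf{Proj}_{\mathbf V}\big(\boldsymbol\theta^k-\eta\mathbf m^k/\sqrt{v^k}\big).\end{cases}\tag{2}$$

Their Condition 1 asks that $v^k$ grow at most like $k^\alpha$. Under it they obtain the iteration complexity $\widetilde{\mathcal O}(\epsilon^{-2/(2-\alpha)})$, and they interpret $\alpha<1$ as an acceleration caused by sparse semi-gradients.

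Once the decision process and the network are given, however, the law of $v^k$ is fixed. This paper asks: **which properties of the problem determine the growth of $v^k$, and is adaptive TD faster when that growth is slow?**

### 1.1 Related Works

**Analysis of TD.** Adaptive TD with linear approximation is studied in [2, 3], and vanilla neural TD in [4, 5, 6]. Later upper bounds include an $\widetilde{\mathcal O}(1/\epsilon)$ complexity for smooth networks under a spectral gap [7] and a projection-free rate for linear TD [8]. Upper bounds for kernel TD under source conditions appear in [9]. Learning curves of linear TD are computed in [10] by methods of statistical physics.

**Adaptive stepsizes.** The stepsize in (2) is that of AdaGrad-Norm. For convex optimization, upper bounds in terms of the initial distance are given in [11, 12], and the fourth power of that distance already appears in [11]. Lower bounds such as those of [13] use specially constructed instances.

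For noiseless least squares, the exponents of constant-stepsize SGD are determined in [14]. The work closest to ours is that of Collins-Woodfin et al. [15], who derive high-dimensional limiting curves for AdaGrad-Norm with independent Gaussian data. They find that it is slower than constant-stepsize SGD on hard power-law problems. The relation between the exponents in our Proposition 3 agrees with theirs.

### 1.2 Difference from Existing Works, and Technical Challenges

Our lower bounds hold on every instance. They assume no spectral gap, source condition or realizability. They cover Markov samples, bootstrapping, momentum, projection and finite width.

Several of the tools are known. Telescoping TD errors along a trajectory goes back to [16], the momentum identity is from [17], and we use the delayed online-to-batch argument of [1, 18]. These tools normally show that a good comparator forces a good run. The main challenge is the converse, since a small loss does not directly bound the norm of the iterates. We obtain the converse by using selected iterates as comparators on successive dyadic time scales.

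### 1.3 Contributions

- We determine the growth of $v^k$ (Theorem 1) and obtain a necessary and sufficient criterion for fast decay (Proposition 1).
- We give a two-sided formula for the weighted value error (Theorem 2).
- We show that vanilla TD is at least as fast whenever the return is deterministic (Proposition 2). We also realize every $\alpha\in(0,1)$, with a polynomial gap between the two algorithms (Proposition 3).

## 2 Preliminaries

**Notation.** Fix a horizon $K\ge2$ and $\delta\in(0,1/5)$. The set of state-action pairs is $\mathcal X$, the mixing time is $\tau$, and the network has width $m$ and depth $L\ge2$. Put $\ell=\log(m|\mathcal X|/\delta)$. Positive constants $c,C$ depend only on $L,\gamma,\beta$ and may change between lines.

We write $X\lesssim Y$ for $X\le C(\tau\ell)^CY$, and $X\approx Y$ when both $X\lesssim Y$ and $Y\lesssim X$. The symbol $\asymp$ hides constants only.

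### 2.1 Markov Decision Process

A fixed policy $\pi$ induces a Markov chain $x_k=(s_k,a_k)$ on the finite set $\mathcal X$, with transition matrix $P$ and arbitrary starting point $x_1$. Let $\mathcal F_k$ be the $\sigma$-field generated by $x_1,\dots,x_k$.

**Assumption 1** *The rewards satisfy $|r|\le1$ and the discount satisfies $0<\gamma<1$. The chain has a stationary law $\mu$ with $\max_x\|P^\tau(x,\cdot)-\mu\|_{\rm TV}\le1/4$ for an integer $\tau\geq1$.*

The distance after $j\tau$ steps is then at most $2^{-j}$ [19]. Define the return, the value function and the variance of the return by

$$G=\sum_{k\ge1}\gamma^{k-1}r(x_k),\qquad Q(x)=\mathbb E[G\mid x_1=x],\qquad \nu^2=\mathbb E_\mu\big(G-Q(x_1)\big)^2,$$

where $\mathbb E_\mu$ refers to the stationary chain. We call the return *deterministic* if $\nu=0$.

### 2.2 Neural Adaptive Temporal Difference Learning

As in [1], the network is

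$$\sqrt m\,\mathbf W_L\sigma\big(\mathbf W_{L-1}\cdots\sigma(\mathbf W_1\phi(x))\cdots\big),$$

where $\sigma$ is the ReLU and $\phi(x)\in\mathbb R^d$ is a unit vector. The initial entries are independent $\mathcal N(0,1/m)$ variables, independent of the trajectory. The set $\mathbf V$ confines each layer to a Frobenius ball of radius $\omega$ about its initial value.

**Assumption 2** *The radius is $\omega=Bm^{-1/2}$ with $0<B\le K$. The width satisfies $m\ge C(dK\log(|\mathcal X|/\delta))^C$ for a sufficiently large $C$. Scheme (2) uses $\eta=m^{-1/2}$, $0\le\beta<1$, $\mathbf m^0=0$ and $m^{-1}\le v^0\le m$.*

The choice in [1] is this $\eta$ together with $B=\Theta(1)$.

We use the coordinates $w=\sqrt m(\boldsymbol\theta-\boldsymbol\theta^{\rm init})$, in which $\mathbf V$ is a product of balls of radius $B$. Write $f_w(x)$ for the network and $\nabla$ for its gradient in $w$. Set

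$$\Delta_k(u)=f_u(x_k)-r(x_k)-\gamma f_u(x_{k+1}),\qquad \Delta_k=\Delta_k(w_k),\qquad g_k=\Delta_k\nabla f_{w_k}(x_k).$$

With $S_k=\sum_{j\le k}\|g_j\|^2$ we have $v^k=v^0+mS_k$. Starting from $w_1=0$ and $z_0=0$, scheme (2) becomes

$$z_k=\beta z_{k-1}+(1-\beta)g_k,\qquad \eta_k=(v^0/m+S_k)^{-1/2},\qquad w_{k+1}=\mathbf{Proj}_{\mathbf V}(w_k-\eta_kz_k).\tag{3}$$

Each step has length at most one, so the case $B=K$ is the algorithm without projection. The error and the size of a parameter $u$ are

$$\mathcal L(u)=\|f_u-Q\|_{L^2(\mu)}^2,\qquad N(u)=1+\|u\|^2.$$

### 2.3 Some Useful Properties

Let $\kappa_0(s)=1-\arccos(s)/\pi$ and $\kappa_1(s)=s\kappa_0(s)+\sqrt{1-s^2}/\pi$. With $\Sigma_0(s)=s$ and $\Sigma_{l+1}=\kappa_1\circ\Sigma_l$, the neural tangent kernel is

$$\Theta(s)=2^{1-L}\sum_{l=0}^{L-1}\Sigma_l(s)\prod_{j=l}^{L-2}\kappa_0(\Sigma_j(s)).$$

**Lemma 1 ([20, 21])** *Let $\varepsilon=2^{-L-3}K^{-3}$. Under Assumption 2, with probability at least $1-\delta$ over the initialization, the following hold for all $x,y\in\mathcal X$ and all $u,w$ whose layers have norm at most $K$:*

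*(a) $|f_u(x)-f_w(x)-\langle\nabla f_w(x),u-w\rangle|\le\varepsilon$;*

*(b) $|\langle\nabla f_0(x),\nabla f_0(y)\rangle-\Theta(\langle\phi(x),\phi(y)\rangle)|\le\varepsilon$;*

*(c) $|f_0(x)|\le C\sqrt\ell$.*

Part (a) is [20, Lemma 4.1], whose error at this radius is $O(K^{4/3}m^{-1/6}\sqrt{\log m})$. Part (c) is [20, Lemma 4.4]. That paper uses variance $2/m$ in the hidden layers, which by homogeneity changes only constants. Part (b) is [21, Theorem 3.1] with a union bound, and needs $m\ge C\varepsilon^{-4}\log(|\mathcal X|/\delta)$.

By (a), the linearizations at $w$ and at $0$ differ by at most $2\varepsilon$ on the unit ball. Their slopes therefore differ by at most $2\varepsilon$. Since $\Theta(1)=L2^{1-L}$, we get

$$2^{-L/2}\le\|\nabla f_w(x)\|\le2,\qquad |f_u(x)-f_w(x)|\le2\|u-w\|+\varepsilon.\tag{4}$$

In particular $\|g_k\|\asymp|\Delta_k|$. A semi-gradient is small only when the TD error is small, however sparse it may be.

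## 3 Main Results

The growth of $v^k$ is described by

$$\Psi(k)=\min_{u\in\mathbf V}\Big\{k\,\mathbb E_\mu\big(f_u(x_1)-G\big)^2+N(u)^2\Big\}=k\nu^2+\min_{u\in\mathbf V}\big\{k\mathcal L(u)+N(u)^2\big\}.\tag{5}$$

This quantity depends on the problem and the initialization, but not on the run. Note that $\Psi\ge1$, that $\Psi(k)$ is nondecreasing, and that $\Psi(k)/k$ is nonincreasing.

### 3.1 Roadmap

- **Step 1.** We select the best iterate in each block $[2^j,2^{j+1})$. Using it as a comparator bounds its distance to the next selected iterate (Lemma 3). Chaining these distances gives a competitor in (5), and hence a lower bound on $S_k$.
- **Step 2.** That lower bound limits the sum of the stepsizes. A weighted regret inequality (Lemma 4) then gives the upper bound on $S_k$.
- **Step 3.** The stepsizes are now known. Repeating the chaining with Lemma 4 determines the value error.

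### 3.2 Two-Sided Analysis of Neural Adaptive TD

**Theorem 1** *Under Assumptions 1 and 2, with probability at least $1-3\delta$ over the initialization and the trajectory,*

$$v^k/m+1\approx 1+S_k\approx\Psi(k)\qquad\text{for all }1\le k\le K.$$

To state the error bound, we weight the iterates by their capped stepsizes:

$$h_k=\min\{\eta_k,1/32\},\qquad t_k=\sum_{j=1}^kh_j,\qquad \overline{\mathcal L}_{\rm ada}=\frac1{t_K}\sum_{k=1}^Kh_k\mathcal L(w_k).$$

**Theorem 2** *On the same event, $t_K\approx K/\sqrt{\Psi(K)}$ and*

$$\overline{\mathcal L}_{\rm ada}+\frac1{t_K}\approx\min_{u\in\mathbf V}\Big\{\mathcal L(u)+\frac{\nu N(u)}{\sqrt K}+\frac{N(u)^2}{K}\Big\}.\tag{6}$$

The term $1/t_K$ is the resolution of the lower bound. It can be dropped once the right side exceeds it by more than the hidden factors.

Let $N_\epsilon=\min\{N(u):u\in\mathbf V,\ \mathcal L(u)\le\epsilon\}$. The right side of (6) is at most $3\epsilon$ once $K$ reaches

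$$N_\epsilon^2\Big(\frac1\epsilon+\frac{\nu^2}{\epsilon^2}\Big),\tag{7}$$

and it exceeds $\epsilon$ while $K$ is less than half of (7).

We can now decide when the semi-gradients decay fast.

**Proposition 1** *On the event of Theorem 1, the following hold.*

*(a) For $0\le\alpha\le1$, we have $S_k\lesssim k^\alpha$ for all $k\le K$ if and only if two conditions hold: $\nu^2\lesssim K^{\alpha-1}$, and for every $k\le K$ some $u\in\mathbf V$ has $N(u)\lesssim k^{\alpha/2}$ and $\mathcal L(u)\lesssim k^{\alpha-1}$.*

*(b) If $B\le C$, then $1+S_k\approx1+k(\nu^2+\min_{\mathbf V}\mathcal L)$.*

*(c) For a fixed chain and a reward that is not $\mu$-almost surely constant, $\nu=0$ for only finitely many discounts $\gamma$.*

At the radius used in [1], the accumulator is thus first bounded and then linear. On a fixed problem, with width polynomial in the horizon, an exponent $\alpha<1$ can persist over arbitrarily long horizons only if $\nu=0$. The next result compares the two algorithms in this case.

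**Proposition 2** *Run (1) from the same initialization with $\eta=(1-\gamma)/(32m)$. Let $\overline{\mathcal L}_{\rm TD}$ be the mean of $\mathcal L$ over its first $K$ iterates. Under Assumptions 1 and 2, with probability at least $1-4\delta$,*

$$\overline{\mathcal L}_{\rm TD}\lesssim\nu^2+\min_{u\in\mathbf V}\Big\{\mathcal L(u)+\frac{N(u)}K\Big\},\tag{8}$$

*and, if $\nu=0$, then $\overline{\mathcal L}_{\rm TD}\lesssim\overline{\mathcal L}_{\rm ada}+1/K$.*

For a deterministic return, (8) gives the iteration count $N_\epsilon/\epsilon$, while (7) gives $N_\epsilon^2/\epsilon$. The acceleration in [1] compares two upper bounds, and in this case it does not carry over to the algorithms. The benefit of adaptivity lies in the noisy case, where (6) has no floor $\nu^2$ although the algorithm does not know $\nu$.

Intermediate exponents appear when the state space and the radius are large. Take one action, the states $\mathcal X=\{j2^{-n}:0\le j<2^n\}$, and

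$$x_{k+1}=2x_k+2^{-n}\iota_k\pmod 1,\qquad r(x)=\cos2\pi x,\qquad \phi(x)=\tfrac1{\sqrt2}(\cos2\pi x,\sin2\pi x,1),\tag{9}$$

where the $\iota_k$ are independent fair bits. The chain is exactly uniform after $n$ steps, so we may take $\tau=n$. Its value function is close to a Weierstrass function; see [22] for rough value functions in chaotic systems.

**Proposition 3** *In (9), let $\gamma\in(1/2,1)$, $p=\log_2(1/\gamma)$, $n=\lceil4p^{-1}\log_2K\rceil$ and $B=K$. Under Assumption 2, with probability at least $1-5\delta$, adaptive TD satisfies*

$$1+S_k\approx k^{\alpha}\quad(k\le K),\qquad \alpha=\frac{2(1-p)}{2-p},\qquad \frac1K+\min_{k\le K}\mathcal L(w_k)\approx K^{-p/(2-p)},$$

*while $\overline{\mathcal L}_{\rm TD}\lesssim K^{-p}$. Here the constants may also depend on $\delta$.*

For width polynomial in $K$, the hidden factors are powers of $\log K$. As $\gamma$ ranges over $(1/2,1)$, the exponent $\alpha$ takes every value in $(0,1)$, at any depth and any momentum. At $\gamma=0.9$, vanilla TD needs at most about $\epsilon^{-6.6}$ iterations, whereas even the best adaptive iterate needs about $\epsilon^{-12.2}$.

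## 4 Conclusions

The accumulator of neural adaptive TD measures how well the network can fit the random return under a quartic penalty. This identifies the problems on which the semi-gradients decay fast and determines the weighted value error. The results concern the untuned choice $\eta=m^{-1/2}$ and widths at least polynomial in the horizon. Three questions remain: 1) What is the sharp dependence on $\tau$ and $1-\gamma$? 2) Is there a similar formula for the last iterate? 3) What replaces (5) for coordinate-wise stepsizes, where sparsity may matter?

# Supplementary Materials

## A Other Technical Lemmas

We fix an initialization satisfying Lemma 1. Write $R_k=\max_{j\le k}\|w_j\|$, and let $q_k$ be the length of step $k$ before projection. Define

$$\Gamma_k(u)=\big[(f_u-Q)(x_k)^2+(f_u-Q)(x_{k+1})^2\big]^{1/2}.$$

For $Z\in\{\Delta,\Gamma\}$, put $\bar Z(u)=(\mathbb E_\mu Z_1(u)^2)^{1/2}$. Then

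$$\bar\Gamma(u)^2=2\mathcal L(u),\qquad \bar\Delta(u)^2\asymp\mathcal L(u)+\nu^2.\tag{10}$$

For the second relation, let $G'$ be the return from time 2, and apply Minkowski's inequality and stationarity to

$$f_u(x_1)-G=\sum_{k\geq1}\gamma^{k-1}\Delta_k(u),\qquad \Delta_1(u)=(f_u(x_1)-G)-\gamma(f_u(x_2)-G').$$

Given a comparator $u\in\mathbf V$ and times $1\le a\le b\le K$, we use the shorthand

$$d_k=w_k-u,\qquad e_k=\langle\nabla f_{w_k}(x_k),d_k\rangle,\qquad D=\max_{a\le k\le b+1}\|d_k\|.$$

Thus $\langle g_k,d_k\rangle=\Delta_ke_k$ and $|e_k|\le2\|d_k\|$. Lemma 1(a) and (4) give

$$|(f_{w_k}-f_u)(x_k)-e_k|\le\varepsilon,\qquad |(f_{w_k}-f_u)(x_{k+1})-e_{k+1}|\le2q_k+2\varepsilon.\tag{11}$$

Consequently,

$$\Delta_k=e_k-\gamma e_{k+1}+\Delta_k(u)+\zeta_k,\qquad |\zeta_k|\le2q_k+3\varepsilon.\tag{12}$$

Below, $\mathcal U\subset\mathbf V$ is any set of at most $K+1$ points chosen independently of the trajectory. Lemmas 2–4 concern adaptive TD, and Lemma 5 holds for either algorithm.

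**Lemma 2** *On every trajectory, $q_k\le1$ and $\sum_{k\le K}q_k^2\le\sum_{k\le K}\eta_k^2\|g_k\|^2\le C\ell$. For every $u\in\mathbf V$ and $a\le i\le b$,*

$$\|d_{i+1}\|^2\le\|d_a\|^2-2\sum_{k=a}^i\eta_k\Delta_ke_k+C\ell(1+D).\tag{13}$$

**Lemma 3** *On every trajectory, for all $u\in\mathbf V$ and $a\le b$,*

$$D^2\lesssim\|d_a\|^2+\Big(1+S_b+\sum_{k=a}^b\Delta_k(u)^2\Big)^{1/2}.$$

**Lemma 4** *With probability at least $1-\delta$, for all $a\le b$ and $u\in\mathcal U\cup\{w_a\}$,*

$$D^2+\sum_{k=a}^bh_k\Gamma_k(w_k)^2\lesssim1+\|d_a\|^2+\sum_{k=a}^bh_k\Gamma_k(u)^2.$$

**Lemma 5** *With probability at least $1-\delta$, for $Z\in\{\Delta,\Gamma\}$, all $a\le b$ and all $u\in\mathcal U\cup\{w_a\}$,*

$$\sum_{k=a}^bZ_k(u)^2\lesssim(b-a+1)\bar Z(u)^2+N(u),\tag{14}$$

$$\sum_{k=a}^b\bar Z(w_k)^2\lesssim\sum_{k=a}^bZ_k(w_k)^2+1+R_b^2+\sum_{k\le K}q_k^2.\tag{15}$$

## B Proofs of Theorems 1 and 2

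Let $u_k$ attain the minimum in $\Psi(k)$. Put $t=K/\sqrt{\Psi(K)}$, and let $u^*$ attain

$$\Phi=\min_{u\in\mathbf V}\{t\mathcal L(u)+N(u)\}.$$

We work on the events of Lemmas 4 and 5 with $\mathcal U=\{u_1,\dots,u_K,u^*\}$.

### B.1 Proof of Theorem 1

**Lower bound.** Fix $k\le K$. By (10) and (14), $\sum_{j\le k}\Delta_j(u_k)^2\lesssim\Psi(k)$. Also $N(u_k)\le\sqrt{\Psi(k)}$. Lemma 3 on $[1,k]$ therefore gives

$$R_k^2\lesssim\sqrt{\Psi(k)+S_k}.\tag{16}$$

Put $M=1+S_k+R_k^2$. By (4), (15) and Lemma 2, we have $\sum_{j\le k}\bar\Delta(w_j)^2\lesssim M$.

Let $J$ be the largest integer with $2^{J+1}-1\le k$. For $0\le j\le J$, let $a_j$ minimize $\bar\Delta(w_a)$ over $2^j\le a<2^{j+1}$. Then

$$2^j\bar\Delta(w_{a_j})^2\lesssim M.$$

For $j<J$, take the comparator $u=w_{a_j}$ on the interval $[a_j,a_{j+1}-1]$, which has fewer than $2^{j+2}$ elements. By (14), the sum of the squared TD errors of $u$ on this interval is $\lesssim M$. Its initial distance from the iterates is zero, so Lemma 3 yields

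$$\|w_{a_{j+1}}-w_{a_j}\|^2\lesssim\sqrt M.$$

Since $w_{a_0}=0$ and $J\le C\ell$, the triangle inequality gives $N(w_{a_J})^2\lesssim M$. Since $k<2^{J+2}$, we also have $k\bar\Delta(w_{a_J})^2\lesssim M$. Inserting $w_{a_J}$ into (5), and using (10) and (16), we obtain

$$\Psi(k)\lesssim M\lesssim1+S_k+\sqrt{\Psi(k)}.$$

Young's inequality absorbs the square root, and so $\Psi(k)\lesssim1+S_k$.

**Upper bound.** Because $v^0\le m$, we have $h_j\asymp(1+S_j)^{-1/2}$. The lower bound and the inequality $\Psi(j)\ge(j/k)\Psi(k)$ for $j\le k$ imply

$$t_k\lesssim\sum_{j\le k}\Psi(j)^{-1/2}\le\frac{2k}{\sqrt{\Psi(k)}}.\tag{17}$$

The weights $h_j$ are nonincreasing and at most one. Summation by parts in (14), with $a=1$, gives

$$\sum_{j\le k}h_jZ_j(u)^2\lesssim t_k\bar Z(u)^2+N(u),\qquad u\in\mathcal U.\tag{18}$$

For $u=u_k$, the right side is $\lesssim\sqrt{\Psi(k)}$ for both choices of $Z$, by (10) and (17). Lemma 4 then gives $\sum_{j\le k}h_j\Gamma_j(w_j)^2\lesssim\sqrt{\Psi(k)}$. From the definitions,

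$$|\Delta_j|\le|\Delta_j(u_k)|+2\Gamma_j(u_k)+2\Gamma_j(w_j).$$

Hence

$$\sqrt{1+S_k}\le1+Ch_kS_k\le1+C\sum_{j\le k}h_j\Delta_j^2\lesssim\sqrt{\Psi(k)}.$$

Finally, $v^k/m+1\asymp1+S_k$ because $v^0\le m$. ∎

### B.2 Proof of Theorem 2

Theorem 1 gives $h_k\approx\Psi(k)^{-1/2}$. Together with (16), (17) and the monotonicity properties of $\Psi$, this shows

$$t_K\approx t,\qquad h_k(1+R_k^2)\lesssim1,\qquad h_j\approx h_k\ \text{ for } j\le k\le\min\{4j,K\}.\tag{19}$$

Put $M=1+\sum_{k\le K}h_k\mathcal L(w_k)$, so that the left side of (6) equals $M/t_K$. We first prove $M\approx\Phi$.

Lemma 4 and (18) with $u=u^*$ give $\sum_{k\le K}h_k\Gamma_k(w_k)^2\lesssim\Phi$. Apply (15) with $Z=\Gamma$ on each dyadic block, the last one truncated at $K$, and multiply by the last weight of that block. By (19), summing over the $O(\ell)$ blocks gives $M\lesssim\Phi$.

For the converse, define $J$ as in Section B.1 with $k=K$, and let $a_j$ minimize $\mathcal L(w_a)$ over $2^j\le a<2^{j+1}$. By (19), $2^jh_{a_j}\mathcal L(w_{a_j})\lesssim M$. For $j<J$, Lemma 4 with $u=w_{a_j}$, followed by (14) and (19), gives

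$$\|w_{a_{j+1}}-w_{a_j}\|^2\lesssim1+h_{a_j}\big(2^j\mathcal L(w_{a_j})+N(w_{a_j})\big)\lesssim M.$$

Therefore $N(w_{a_J})\lesssim M$. Since $t\approx2^Jh_{a_J}$, we also have $t\mathcal L(w_{a_J})\lesssim M$. Thus $\Phi\lesssim M$.

It remains to compare $\Phi/t$ with the right side of (6). Write $\Psi=\Psi(K)$, so that

$$K\Phi/t=\min_{u\in\mathbf V}\{K\mathcal L(u)+N(u)\sqrt\Psi\}.$$

For every $u$ we have $\sqrt\Psi\le\nu\sqrt K+\sqrt{K\mathcal L(u)}+N(u)$. Hence $\Phi/t$ is at most $3/2$ times the right side of (6).

Conversely, testing the last minimum with $u_K$ gives $N(u^*)\sqrt\Psi\le2\Psi$. Since $\nu\sqrt K\le\sqrt\Psi$,

$$\nu\sqrt K\,N(u^*)+N(u^*)^2\le3N(u^*)\sqrt\Psi.$$

The right side of (6) is therefore at most $3\Phi/t$. ∎

## C Proofs of the Propositions

### C.1 Proof of Proposition 1

Parts (a) and (b) follow from Theorem 1, because all terms in (5) are nonnegative and $1\le N(u)\le1+LB^2$.

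For (c), note that $\nu=0$ implies $Q(x)=r(x)+\gamma Q(y)$ whenever $\mu(x)P(x,y)>0$. The vector $Q=\sum_j\gamma^jP^jr$ is a rational function of $\gamma$. If these equations hold for infinitely many $\gamma$, they hold identically.

Comparing coefficients then gives $P^{j+1}r(x)=P^jr(y)$ on every such transition. Along the stationary chain it follows that $r(x_{j+1})=P^jr(x_1)$, which converges uniformly to a constant. Since $x_{j+1}$ has law $\mu$, the reward is $\mu$-almost surely constant. ∎

### C.2 Proof of Proposition 2

In the coordinates $w$, the stepsize is $h=(1-\gamma)/32$, so $q_k\le2h|\Delta_k|$. Let $u$ attain the minimum in (8), and put $\chi_k=\Delta_k(u)+\zeta_k$. By (12),

$$\begin{aligned}2\Delta_ke_k&=(\Delta_k-\chi_k)^2+(1-\gamma^2)e_k^2+2\chi_ke_k+\gamma^2(e_k^2-e_{k+1}^2)\\&\ge\tfrac12\Delta_k^2-\tfrac{2}{1-\gamma^2}\chi_k^2+\gamma^2(e_k^2-e_{k+1}^2).\end{aligned}$$

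We also have

$$\chi_k^2\le3\Delta_k(u)^2+48h^2\Delta_k^2+27\varepsilon^2,\qquad \|d_{k+1}\|^2\le\|d_k\|^2-2h\Delta_ke_k+4h^2\Delta_k^2.$$

Our $h$ satisfies $4h+96h^2/(1-\gamma^2)\le1/4$. Summing up to any $i\le K$ gives

$$\Big(\frac1h-4\Big)\|d_{i+1}\|^2+\frac14\sum_{k\le i}\Delta_k^2\le C\Big(N(u)+\sum_{k\le K}\Delta_k(u)^2\Big).$$

By (14) with $\mathcal U=\{u\}$, each of $R_K^2$, $\sum_k\Delta_k^2$ and $\sum_kq_k^2$ is $\lesssim N(u)+K\bar\Delta(u)^2$. Now (15) and (10) give (8).

If $\nu=0$, the right side of (8) is at most $\Psi(K)/K$. Theorem 2 gives $\Psi(K)\lesssim K\overline{\mathcal L}_{\rm ada}+\sqrt{\Psi(K)}$. By Young's inequality, $\Psi(K)\lesssim K\overline{\mathcal L}_{\rm ada}+1$. ∎

### C.3 Proof of Proposition 3

Let $H^1$ be the Sobolev space on $\mathbb R/\mathbb Z$, with squared norm $\|g\|_{L^2}^2+\|g'\|_{L^2}^2$.

**The kernel space is $H^1$.** Results of this kind are known [23], and we verify the case needed here. The kernel is $\Theta(\cos^2\pi(x-y))$. Let $\lambda_j$ be its Fourier coefficients.

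The power series of $\kappa_0$, $\kappa_1$ and hence $\Theta$ have nonnegative coefficients. The $j$th Fourier coefficient of $\cos^{2i}\pi x$ is $4^{-i}\binom{2i}{i+j}$. Thus $\lambda_j$ is nonnegative and nonincreasing in $|j|$.

On $[0,1]$ we have $1-\kappa_0(s)\asymp\sqrt{1-s}$ and $0\le1-\kappa_1(s)\le1-s$. It follows that $\Theta(1)-\Theta(s)\asymp\sqrt{1-s}$, where the lower bound comes from the term $l=0$. Hence

$$\sum_{i\ge1}\lambda_i(1-\cos2\pi ix)\asymp x,\qquad 0<x\le1/2.$$

Taking $x=1/(2j)$ and keeping the terms $j/2\le i\le j$ gives $\lambda_j\le Cj^{-2}$.

Next take $x=1/(Aj)$ with $A\geq2$. The terms with $i\le j$ or $i>A^2j$ contribute at most $Cx/A$, and the others contribute at most $2A^2j\lambda_j$. For a large constant $A$, this gives $\lambda_j\ge cj^{-2}$. Since $\lambda_1\le\lambda_0\le1$, the reproducing kernel Hilbert space $\mathcal H$ equals $H^1$, with equivalent norms.

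**Finite width.** Consider the map $u\mapsto\langle\nabla f_0(\cdot),u\rangle$ and the restriction map on $\mathcal H$. Call them $E_1$ and $E_2$; both take values in $L^2(\mu)$. Lemma 1(b) gives $\|E_1E_1^*-E_2E_2^*\|\le\varepsilon$, so the square roots of these operators differ by at most $\sqrt\varepsilon$.

The maps $E_i$ and $(E_iE_i^*)^{1/2}$ send centered balls of equal radius onto the same set. For $R\le\sqrt LK$, Lemma 1(a) therefore shows that

$$\{f_0+E_1u:\|u\|\le R\}\quad\text{and}\quad\{f_0+g:\|g\|_{\mathcal H}\le R\}\tag{20}$$

are within Hausdorff distance $CK^{-1/2}$ in $L^2(\mu)$, and that $|f_u-f_0-E_1u|\le\varepsilon$ for $u\in\mathbf V$.

The ReLU is 1-Lipschitz, and each Gaussian layer preserves squared norms in expectation. Hence $\mathbb Ef_0(x)^2\le1$ and $\mathbb E(f_0(x)-f_0(y))^2\le\|\phi(x)-\phi(y)\|^2$ on the whole circle. By Fatou's lemma and Markov's inequality, $\|f_0\|_{H^1}^2\le C/\delta$ with probability at least $1-\delta$. From here on, constants may depend on $\delta$.

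**The value function.** Let $F(x)=\sum_{j\ge0}\gamma^j\cos(2\pi2^jx)$. The distance on the circle between $x_{1+j}$ and $2^jx_1$ is at most $2^{j-n}$. Since $2\gamma>1$,

$$|G-F(x_1)|\le\sum_{j\ge0}\gamma^j\min\{2,2\pi2^{j-n}\}\le C\gamma^n\le CK^{-4}.$$

Thus $\nu$ and $\max_{\mathcal X}|Q-F|$ are at most $CK^{-4}$. The same sum bounds the oscillation of $F$ on a grid cell. A function $g$ with $\|g\|_{H^1}\le CK$ oscillates by at most $CK2^{-n/2}\le C/K$ on a cell. For such $g$,

$$\big|\,\|g-Q\|_{L^2(\mu)}-\|g-F\|_{L^2}\big|\le C/K.\tag{21}$$

We claim that for $R\ge1$,

$$\inf_{\|g\|_{H^1}\le R}\|g-F\|_{L^2}\asymp R^{-p/(1-p)}.\tag{22}$$

The first $j$ terms of $F$ have $H^1$ norm at most $C(2\gamma)^j$ and leave an error of at most $C\gamma^j$, which proves the upper bound. For the lower bound, take the least $j\ge0$ with $(2\gamma)^j\ge R$. Then $\hat F(2^j)=\gamma^j/2$, whereas $|\hat g(2^j)|\le\gamma^j/(2\pi)$.

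**The rates.** Combining (20), (21) and (22) gives

$$\mathcal L(u)+K^{-1}\ge cN(u)^{-p/(1-p)}\qquad(u\in\mathbf V),\tag{23}$$

$$\min_{\|u\|\le R}\mathcal L(u)\le C\big(R^{-2p/(1-p)}+K^{-1}\big)\qquad(1\le R\le K).\tag{24}$$

Balancing $kR^{-2p/(1-p)}$ against $R^4$ yields $\Psi(k)\asymp k^\alpha$ for $k\le K$. Theorem 1 gives the growth of $S_k$.

Since $\nu\le CK^{-4}$, Theorem 2 gives $\min_k\mathcal L(w_k)\lesssim\Psi(K)/K\asymp K^{-p/(2-p)}$. By (16), every $w_k$ with $k\le K$ has $N(w_k)\lesssim K^{\alpha/2}$, so (23) gives the matching lower bound. Finally, (8) and (24) with $R=K^{(1-p)/2}$ give $\overline{\mathcal L}_{\rm TD}\lesssim K^{-p}$. ∎

## D Proofs of Technical Lemmas

### D.1 Proof of Lemma 2

Since $\eta_k$ is nonincreasing, $q_k\le\beta q_{k-1}+(1-\beta)\eta_k\|g_k\|$, with $q_0=0$. As $\eta_k\|g_k\|\le1$, we get $q_k\le1$. Squaring, using convexity and summing gives $\sum_kq_k^2\le\sum_k\eta_k^2\|g_k\|^2$.

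Lemma 1(c) and (4) give $S_K\le CK(\ell+K^2)$, and $\eta_0\le m$. Hence

$$\sum_{k=1}^K\Big(1-\frac{\eta_k}{\eta_{k-1}}\Big)\le\sum_{k=1}^K\Big(1-\frac{\eta_k^2}{\eta_{k-1}^2}\Big)=\sum_{k=1}^K\eta_k^2\|g_k\|^2\le2\log\frac{\eta_0}{\eta_K}\le C\ell.\tag{25}$$

Put $\kappa=\beta/(1-\beta)$ and $U_k=\langle z_{k-1},d_k\rangle$. The identity $g_k=z_k+\kappa(z_k-z_{k-1})$ yields

$$\langle z_k,d_k\rangle=\Delta_ke_k-\kappa(U_{k+1}-U_k)+\kappa\langle z_k,d_{k+1}-d_k\rangle.$$

The projection is nonexpansive and $u\in\mathbf V$, so

$$\|d_{k+1}\|^2\le\|d_k\|^2-2\eta_k\Delta_ke_k+2\kappa\eta_k(U_{k+1}-U_k)+(1+2\kappa)q_k^2.$$

For $a\le k\le b+1$ we have $\eta_{k-1}|U_k|\le q_{k-1}D\le D$. By (25),

$$\sum_{k=a}^i\eta_k(U_{k+1}-U_k)=\eta_iU_{i+1}-\eta_{a-1}U_a+\sum_{k=a}^i(\eta_{k-1}-\eta_k)U_k\le C\ell D.$$

Summing the one-step inequality proves (13). ∎

### D.2 Proof of Lemma 3

Let $A=(\sum_{k=a}^be_k^2)^{1/2}$ and $Y=\ell+S_b+\sum_{k=a}^b\Delta_k(u)^2$. Solve (12) for $e_k$ and take Euclidean norms over $a\le k\le b$. By (4) and Lemma 2,

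$$A\le\gamma(A+2D)+C\sqrt Y,$$

so $A\le C(D+\sqrt Y)$. By Cauchy–Schwarz and Lemma 2, the sum in (13) has absolute value at most $C\sqrt\ell\,A$. Maximizing over $i$ gives

$$D^2\le\|d_a\|^2+C\sqrt{\ell Y}+C\ell(1+D).$$

The bound $C\ell D\le D^2/2+C\ell^2$ completes the proof. ∎

### D.3 Proof of Lemma 4

Let $\xi_k=Q(x_k)-r(x_k)-\gamma Q(x_{k+1})$. Then $|\xi_k|\le C$, and $\mathbb E[\xi_k\mid\mathcal F_k]=0$ by the Bellman equation. By (12),

$$\Delta_k=e_k-\gamma e_{k+1}+\xi_k+\zeta_k',\qquad|\zeta_k'|\le2\Gamma_k(u)+2q_k+3\varepsilon.$$

Put $A_i=\sum_{k=a}^ih_ke_k^2$ and $Y=\ell^2+\sum_{k=a}^bh_k\Gamma_k(u)^2$. We bound the sum in (13) in three parts. Unlabelled sums run over $a\le k\le i$.

First, $\eta_k\ne h_k$ only when $h_k=1/32$. Cauchy–Schwarz and Lemma 2 therefore give

$$\Big|\sum(\eta_k-h_k)\Delta_ke_k\Big|+\Big|\sum h_k\zeta_k'e_k\Big|\le C\sqrt{YA_i}.$$

Second, summation by parts and $e_k^2\le4D^2$ give

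$$\sum h_k(e_{k+1}^2-e_k^2)\le4h_aD^2\le D^2/8.\tag{26}$$

Using $2e_ke_{k+1}\le e_k^2+e_{k+1}^2$, we conclude that

$$-2\sum h_k(e_k-\gamma e_{k+1})e_k\le-2(1-\gamma)A_i+D^2/8.$$

Third, for $k\ge a$ the variable $h_{k-1}e_k$ is $\mathcal F_k$-measurable, including when $u=w_a$. By Hoeffding's lemma,

$$\exp\Big(-2s\sum h_{k-1}\xi_ke_k-Cs^2\sum h_{k-1}^2e_k^2\Big)$$

is a supermartingale in $i$ for each $s>0$. Take $s=(1-\gamma)/C$, and apply Markov's inequality with a union bound over $a,i,u$. With probability at least $1-\delta$,

$$-2\sum h_{k-1}\xi_ke_k\le(1-\gamma)\sum h_{k-1}^2e_k^2+C\ell.$$

Since $\sum(h_{k-1}-h_k)\le1/32$, we have $\sum h_{k-1}^2e_k^2\le A_i+D^2/8$. For the same reason, replacing $h_{k-1}$ by $h_k$ on the left costs at most $CD$.

Inserting the three parts into (13) and using Young's inequality gives

$$\|d_{i+1}\|^2+\frac{1-\gamma}2A_i\le\|d_a\|^2+\frac{D^2}2+CY.$$

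Maximizing over $i$, and then taking $i=b$, shows that $D^2+A_b\le C(\|d_a\|^2+Y)$. Finally, (11) gives

$$\Gamma_k(w_k)\le\Gamma_k(u)+|e_k|+|e_{k+1}|+2q_k+3\varepsilon,$$

and (26) gives $\sum_{k=a}^bh_ke_{k+1}^2\le A_b+D^2/8$. These two bounds and Lemma 2 prove the claim. ∎

### D.4 Proof of Lemma 5

By Lemma 1(c) and (4),

$$Z_k(u)^2\le C(\ell+\|u\|^2),\qquad|Z_k(u)-Z_k(w)|\le4\|u-w\|+2\varepsilon,\tag{27}$$

and the same bounds hold for $\bar Z$. Choose the delay $T=\tau\lceil C\ell\rceil$ with $C$ large. By Assumption 1, for $k>T$ and every $\mathcal F_{k-T}$-measurable $u\in\mathbf V$,

$$\big|\mathbb E[Z_k(u)^2\mid\mathcal F_{k-T}]-\bar Z(u)^2\big|\le1/K.\tag{28}$$

By (27), the terms with $k<a+T$ contribute $\lesssim N(u)$ to the left side of (14) and $\lesssim1+R_b^2$ to that of (15).

For $a+T\le k\le b$, put $\tilde u_k=u$ in the case of (14), and $\tilde u_k=w_{k-T}$ in the case of (15). In both cases $\tilde u_k$ is $\mathcal F_{k-T}$-measurable. For each power of two $R\in[1,2\sqrt LK]$, define

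$$y_k=H^{-1}Z_k(\tilde u_k)^2\,\mathbf 1\{\|\tilde u_k\|\le R\},\qquad\bar y_k=\mathbb E[y_k\mid\mathcal F_{k-T}],$$

where $H=C(\ell+R^2)$ is chosen so that $y_k\in[0,1]$.

The variable $y_k$ is $\mathcal F_{k+1}$-measurable. On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Along each residue class modulo $T+1$, the processes

$$\exp\sum(y_k-2\bar y_k)\qquad\text{and}\qquad\exp\sum(\bar y_k/2-y_k)$$

are therefore supermartingales. Apply Markov's inequality, with a union bound over $a,b,u,R,Z$ and the at most $K$ nonempty classes. With probability at least $1-\delta$, each of $\sum_{k=a+T}^by_k$ and $\sum_{k=a+T}^b\bar y_k$ is at most twice the other plus $CT\ell$.

Now take the smallest $R$ for which all the indicators equal one, and use (28). This proves (14). It also proves (15) with $w_{k-T}$ in place of $w_k$ in the terms with $k\ge a+T$. To restore $w_k$ on both sides, use (27) and

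$$\sum_{k=T+1}^K\|w_k-w_{k-T}\|^2\le T^2\sum_{k\le K}q_k^2.\qquad∎$$
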